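# MINIMAX VARIANCE ESTIMATION IN NONPARAMETRIC REGRESSION MODELS WITH MULTIVARIATE PREDICTORS AND IRREGULAR ERRORS OF UNKNOWN LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lee, Kim and Park (2006) estimated the error variance at the rate $n^{-4/(d+4)}$ when the regression function has one derivative and the predictor has dimension $d\ge5$. We determine how far this rate can be improved when the unknown error law is irregular at an endpoint. We assume a known Lipschitz bound and a design density bounded away from zero and infinity on a cube. The errors are i.i.d. and independent of the design, with bounded fourth moment and a density of order $y^{a-1}$ at distance $y$ from their left endpoint. For every $d\ge5$ we find the minimax rate up to constants, except at three values of $a$ where a logarithmic gap remains. The rate is polynomially faster than $n^{-4/(d+4)}$ exactly when $a<2$, and it is attained without knowledge of $a$. Root-$n$ estimation is possible up to dimension five if the density jumps at the endpoint, and up to dimension eight if the endpoint carries an atom.

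*AMS 2000 subject classifications.* Primary 62G08; Secondary 62C20, 62G20.
*Keywords.* Variance estimation, multivariate regression, irregular errors, minimax lower bound.

## 1. INTRODUCTION

Suppose that we observe

$$Y_i=m(X_i)+\epsilon_i\quad(1\le i\le n),\tag{1.1}$$

where the $X_i$ are i.i.d. with an unknown density $f$ on $[0,1]^d$ and $m$ is an unknown Lipschitz function. The errors are i.i.d. and independent of the design. Their law $G$ is unknown and has mean zero. The problem is to estimate its variance $\tau$.

Lee, Kim and Park (2006) averaged $(Y_i-Y_j)^2/2$ over the pairs with $|X_i-X_j|\le h$. The bias is of order $h^2$ and there are about $n^2h^d$ pairs. This gives the root-$n$ rate for $d\le4$ and the rate $n^{-4/(d+4)}$ for $d\ge5$. They also remarked, without proof, that the root-$n$ rate is out of reach when $d\ge5$.

Later work showed that their rate is optimal in the worst case over error laws. Robins *et al.* (2008) and Shen *et al.* (2020) studied close-pair estimators for Hölder smoothness at most one. Shen *et al.* gave a matching lower bound, using normal errors and design densities with gaps. Aronow and Lopatto (2026) proved the lower bound for densities bounded away from zero, in a model where the error law may depend on the predictor. They and Dobriban *et al.* (2026) also obtained faster rates, but these require smoothness greater than one.

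A separate literature treats errors with a sharp endpoint. Such errors allow faster estimation of the regression curve (Hall and Van Keilegom, 2009; Jirak *et al.*, 2014) and of its functionals (Reiß and Selk, 2017; Reiß and Wahl, 2019). Drees *et al.* (2019) estimated the error distribution from the residuals. Faster curve estimation does not by itself help in our problem. If the error density is of order $y^{a-1}$ near its endpoint, the squared error of a boundary fit is of order $n^{-2/(d+a)}$. This exceeds $n^{-4/(d+4)}$ for all $a\ge0$ and $d\ge5$.

Our aim is to show that the rate can nevertheless be improved, and to find by how much. For $d\ge5$, under the conditions of Section 2, the minimax mean squared error is of order $n^{-1}+n^{-2\rho(a)}$, where

$$\rho(a)=\begin{cases}\dfrac{4}{d+2a},&0\le a\le 1/2,\\[2mm]\dfrac{2(2d+4a-1)}{(d+a)(d+4a-1)},&1/2\le a\le 5/4,\\[2mm]\dfrac{4(d+2)}{(d+a)(d+4)},&5/4\le a\le2,\\[2mm]\dfrac4{d+4},&a\ge2.\end{cases}\tag{1.2}$$

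Here $a=0$ stands for an atom at the endpoint. At $a=1/2$, $5/4$ and $2$ our two bounds differ by a factor of at most $\log n$. No smoothness is required of $f$ or of the error density.

Several ingredients are borrowed. Our pilot fit is the boundary estimator of Reiß and Selk (2017). Recovering the squared modulus of an error transform from differences is familiar from deconvolution with replicates (Delaigle *et al.*, 2008). Our lower bounds trade error variance against a random regression function, as in Wang *et al.* (2008) and Shen *et al.* (2020), and they sum over clusters of design points, as in Aronow and Lopatto (2026). The main new steps are a bias correction that compares close pairs at successive distances, and a lower bound that accounts for the unknown common location of a pair.

## 2. RESULTS

Fix $\kappa>1$. We assume that

$$\kappa^{-1}\le f\le\kappa,\qquad|m(x)-m(x')|\le|x-x'|,\qquad E\epsilon^4\le\kappa .$$

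Call these conditions (A). Any other known Lipschitz bound is reduced to one by rescaling the responses.

Suppose that $G$ has a finite left endpoint $\underline\epsilon$, which is unknown, and put $\eta=\epsilon-\underline\epsilon$. For $a>0$, condition (B$_a$) requires that on $[0,1/\kappa]$ the law of $\eta$ has a density between $\kappa^{-1}y^{a-1}$ and $\kappa y^{a-1}$. Condition (B$_0$) requires $P(\eta=0)\ge1/\kappa$. Let $\mathcal P_a$ be the set of $(f,m,G)$ satisfying (A) and (B$_a$). After centering, Poisson and finitely supported laws have $a=0$, uniform and exponential laws have $a=1$, and gamma and Weibull laws have $a$ equal to their shape parameter.

To define the estimator, split the sample into three equal parts. In defining and analysing it we write $n$ for the size of each part, which affects only constants. From the first part compute

$$\tilde m(x)=\min_i\{Y_i+|x-X_i|\},$$

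and put $r_i=Y_i-\tilde m(X_i)$ in the other two. Let $u_n=n^{-1/(d+3)}$, let $\hat p$ be the proportion of the second part with $r_i\le u_n$, and set $\hat a=\log\hat p/\log u_n\in[0,\infty]$.

On the third part, for a symmetric function $\phi_{ij}$ of two observations, write

$$U_H(\phi)=\{n(n-1)H^d\}^{-1}\sum\sum_{i\ne j}\phi_{ij}\,I(|X_i-X_j|\le H).$$

With the convention $0/0=0$, define

$$\hat\tau_H=\frac{U_H\{(r_i-r_j)^2/2\}}{U_H(1)},\qquad\hat\Phi_{H,s}(t)=U_H\big[e^{-s(r_i+r_j)}\cos\{t(r_i-r_j)\}\big].$$

Thus $\hat\tau_H$ is the estimator of Lee, Kim and Park applied to residuals.

Put $K=11$. Given $H$, $s$ and $T$, find $P(u)=\sum_{k=0}^{K-1}p_ku^k$ from the linear equations

$$\int_0^1v^{2l}\big\{\hat\Phi_{H,s}(Tv)-P(v^2)\hat\Phi_{H/2,s}(Tv)\big\}\,dv=0\quad(0\le l<K).\tag{2.1}$$

Let $\hat D(H,s,T)$ be $-p_1/(T^2p_0)$ truncated to $[-2H^2,2H^2]$, or zero if this is undefined. It measures the change in bias between the bandwidths $H/2$ and $H$. The means of the two transforms in (2.1) depend on $G$ through the same factor, so $G$ need not be known.

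If $\hat a\ge2$, let $\hat\tau=\hat\tau_H$ with $H=n^{-2/(d+4)}$. Otherwise put

$$b=n^{-1/(d+\hat a)},\quad h=n^{-\rho(\hat a)/2},\quad H_j=2^jh,\quad\lambda_j=2^{-j/5},\quad s_j=\lambda_j/(Kb).$$

Take $T_j=\lambda_j/(4H_j)$ if $\hat a\le5/4$, and $T_j=\lambda_j/b$ if not. Let $J$ be the largest integer with $H_J\le n^{-1/d}/4$, and set

$$\hat\tau=\hat\tau_{H_J}-\sum_{j=1}^J\sum_{k=1}^K(-1)^{k-1}\binom Kk\hat D(H_j,ks_j,T_j).\tag{2.2}$$

In both cases $\hat\tau$ is finally truncated to $[0,\kappa^{1/2}]$.

Below, $C$ and $c$ are positive constants depending at most on $a$, $d$ and $\kappa$, and $n$ is sufficiently large.

**THEOREM 1.** *Let $d\ge5$ and $a\ge0$. If $a\ne1/2$, then*

$$\sup_{\mathcal P_a}E(\hat\tau-\tau)^2\le C\big(n^{-1}+n^{-2\rho(a)}\big).$$

*If $a=1/2$, the same holds with the second term multiplied by $\log n$.*

Our first lower bound applies to an arbitrary error law. Write $\mathcal H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, use the same notation for random variables, and put

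$$\omega_G(h)=\sup_{|u|\le h}\mathcal H^2(\epsilon,\epsilon+u).$$

**THEOREM 2.** *Let the design be uniform. There are a bounded centered random variable $\xi_0$ and constants $c_1,c_2>0$, depending only on $d$, with the following property. Let $G$ have mean zero and finite variance, and let $G_h$ be the law of $\epsilon+h\xi_0$, with $\xi_0$ independent of $\epsilon$. If $nh^d\le c_1$ and $n^2h^d\omega_G(h)^2\le c_1$, then every estimator $\tilde\tau$ satisfies*

$$\sup E(\tilde\tau-\tau)^2\ge c_2h^4,$$

*where the supremum is over 1-Lipschitz $m$ and the two error laws $G$ and $G_h$.*

If $G$ has finite Fisher information $\mathcal I$ for location, then $\omega_G(h)\le\mathcal Ih^2/4$. Hence for $d\ge5$ the rate $n^{-4/(d+4)}$ cannot be improved uniformly near any such law. Since $\omega_G\le2$ always, no error law has a neighbourhood of this kind on which the rate $n^{-4/d}$ can be improved.

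Theorem 2 does not reach (1.2) when $1/2<a<2$. The next theorem closes that gap.

**THEOREM 3.** *Let $d\ge5$ and $a\ge0$, and let $\kappa$ be sufficiently large in terms of $a$ and $d$. If $a\notin\{5/4,2\}$, then*

$$\inf_{\tilde\tau}\sup_{\mathcal P_a}E(\tilde\tau-\tau)^2\ge c\big(n^{-1}+n^{-2\rho(a)}\big),$$

*even if $a$ is known and the design is known to be uniform. If $a\in\{5/4,2\}$, the same holds with the second term divided by $\log n$.*

The exponent (1.2) can be read as follows. With $b=n^{-1/(d+a)}$, the bandwidth $h=n^{-\rho(a)/2}$ solves

$$n^2h^d\mathcal J=1,\qquad\mathcal J=\begin{cases}h^{2a},&0\le a\le1/2,\\ b^{2a}(h/b)^{\min(4a-1,\,4)},&1/2\le a\le2.\end{cases}\tag{2.3}$$

Here $\mathcal J$ plays the role of the information in one close pair, which is of order $h^4$ for regular errors. The scale $b$ is the accuracy of the pilot fit, and $b^{2a}$ is the order of the probability that both errors lie within $b$ of the endpoint.

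Solving $\rho(a)\ge1/2$ shows when the root-$n$ rate is attainable over $\mathcal P_a$ for large $\kappa$:

- for $d=5$, if and only if $a\le\sqrt5-1$;
- for $d=6$, if and only if $a\le(\sqrt{393}-13)/8\approx0.853$;
- for $d=7$, if $a<1/2$ but not if $a>1/2$, the case $a=1/2$ being left open;
- for $d=8$, if and only if $a=0$;
- for $d\ge9$, never.

TABLE 1 *Exponent of the minimax root mean squared error.*

| Errors | $d=5$ | $d=6$ | $d=7$ | $d=8$ | $d=9$ |
|---|---|---|---|---|---|
| $a>2$ (rate of Lee, Kim and Park) | 4/9 | 2/5 | 4/11 | 1/3 | 4/13 |
| $a=1$ (jump) | 1/2 | 10/21 | 17/40 | 38/99 | 7/20 |
| $a=0$ (atom) | 1/2 | 1/2 | 1/2 | 1/2 | 4/9 |

The estimator (2.2) is designed to establish these rates. We make no claim about its performance in small samples.

## 3. PROOF OF THEOREM 1

Put $V=\tilde m-m-\underline\epsilon$, so that $r_i=\eta_i-V(X_i)$. The function $V$ is 2-Lipschitz and satisfies $0\le V(x)\le\min_i(\eta_i+2|x-X_i|)$, the minimum being over the first part of the sample. Hence $\sup V\le1+2\sqrt d$ with probability at least $1-e^{-cn}$, and

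$$P\{V(x)>u\}\le\exp(-cnu^{d+a})\quad(0<u\le1+2\sqrt d).\tag{3.1}$$

We first treat $\hat a$. Let $u'=n^{-1/(d+a)}\log n$. By (3.1) and Markov's inequality, $P\{V(X)>u'\mid\tilde m\}\le1/n$ except on an event of probability $O(1/n)$. Then $p=P(r\le u_n\mid\tilde m)$ satisfies

$$cu_n^a\le p\le C(u_n+u')^a+1/n.$$

Thus $p\asymp u_n^a$ if $a\le2$, and $p=o(u_n^2)$ if $a>2$. By Chernoff's bound, with probability $1-O(1/n)$ we have $|\hat a-a|\le C/\log n$ in the first case and $\hat a\ge2$ in the second.

Let $\Omega$ be the event that this conclusion and the bound on $\sup V$ both hold. Its complement contributes $O(1/n)$ to the risk. Until the last step we condition on the first two parts of the sample and assume that $\Omega$ occurs.

Let $E_H$ denote expectation over two observations given $|X_1-X_2|\le H$. The conditioning event has probability of order $H^d$, and under $E_H$ the density of $X_1$ is bounded. Define

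$$\Delta=V(X_1)-V(X_2),\quad\Sigma=V(X_1)+V(X_2),\quad\beta_H(s)=\frac{E_H(e^{s\Sigma}\Delta^2)}{2E_He^{s\Sigma}}\in[0,2H^2].$$

In the variance formula for a U-statistic, the Cauchy–Schwarz inequality bounds the linear term of $U_H(\phi)$ by $Cn^{-1}E_H\phi^2$. Therefore

$$\operatorname{Var}U_H(\phi)\le Cn^{-2}H^{-d}E_H\phi^2\quad(H\le n^{-1/d}).\tag{3.2}$$

Apply this to $\phi=1$ and to $\phi=(r_1-r_2)^2/2-\tau-\beta_H(0)$, which has $E_H\phi=0$. With Chebyshev's inequality for the denominator, we obtain

$$E\min\big[\{\hat\tau_H-\tau-\beta_H(0)\}^2,\kappa\big]\le Cn^{-2}H^{-d}.\tag{3.3}$$

This settles the case $\hat a\ge2$, which occurs on $\Omega$ only if $a\ge2$.

From now on $\hat a<2$. Then $a\le2$, $b\asymp n^{-1/(d+a)}$ and $h\asymp n^{-\rho(a)/2}$. The first choice of $T_j$ is made only if $a\le5/4$, and the second only if $a\ge5/4$. Since $2^J\le n^{1/d}$, every triple $(H,s,T)$ used in (2.2) satisfies

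$$n^c\le s\le T\le1/(4H),\qquad s\le1/b.$$

Choose a constant $C_0$ with $4/b\le C_0n^{1/(d+a)}$ on $\Omega$, and put

$$\Xi=\int_{[0,1]^d}\exp\{C_0n^{1/(d+a)}V(x)\}\,dx\ge1.$$

Then $E_He^{2\Sigma/b}\le C\Xi$. Unconditionally, (3.1) and $d+a>1$ give $E\{\Xi^3I(\Omega)\}\le C$.

Let $L(z)=Ee^{-z\eta}$. Independence of the errors and the design gives

$$\Phi_{H,s}(t)\equiv E\hat\Phi_{H,s}(t)=|L(s+it)|^2A_H\psi_H(t),\qquad\psi_H(t)=\frac{E_H\{e^{s\Sigma}\cos(t\Delta)\}}{E_He^{s\Sigma}},\tag{3.4}$$

where $A_H$ does not depend on $t$ and $c\le A_H\le C\Xi$. For complex $|t|\le1/(2H)$ we have $|\psi_H(t)-1|\le\cosh1-1<0.55$.

**LEMMA 1.** *If $1\le s\le T$ and $P$ is a real polynomial of degree less than $K$ whose coefficient vector has norm one, then*

$$\int_0^1P(v^2)^2|L(s+iTv)|^2\,dv\ge cT^{-2a}.$$

*Proof.* Condition (B$_a$) gives $L(x)\le Cx^{-a}$ for $x>0$ and $L(x)\ge cx^{-a}$ for $x\ge1$. The function $F(z)=T^aL(s+Tz)P(-z^2)$ is analytic near the closed right half of the unit disc, and there $|F(z)|\le C(\operatorname{Re}z)^{-a}$. By equivalence of norms on polynomials, $|F(x)|\ge c$ at some $x\in[1/4,1/2]$.

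Let $\nu$ be the harmonic measure of the half-disc at $x$. It gives mass at least $c$ to the diameter. Its density is bounded, by comparison with the Poisson kernels of the half-plane and the disc. Hence the integral of $\log|F|$ over the arc is at most $C$. Since $\log|F|$ is subharmonic, its integral over the diameter is at least $-C$. Jensen's inequality now yields $\int_{-1}^1|F(iv)|^2dv\ge c$, and the integrand is even. ∎

Next we bound the noise in (2.1). Let $\zeta$ be $T^{2a}$ times the largest absolute difference between a coefficient or right-hand side of that system and its mean. Each of these entries has the form $U_H(\phi)$ or $U_{H/2}(\phi)$. Integration by parts in $v$ and $T|\Delta|\le1$ show that

$$\phi^2\le Ce^{2s\Sigma}e^{-2s(\eta_1+\eta_2)}\{1+T^2(\eta_1-\eta_2)^2\}^{-1}.$$

For $a>0$ we use the identity

$$\int_0^\infty\!\!\int_0^\infty\frac{(y_1y_2)^{a-1}e^{-2s(y_1+y_2)}}{1+T^2(y_1-y_2)^2}\,dy_1dy_2=\frac{\Gamma(a)^2}T\int_0^\infty\frac{e^{-t/T}\,dt}{(4s^2+t^2)^a}.$$

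The event $\max(\eta_1,\eta_2)>1/\kappa$ contributes a factor at most $e^{-2s/\kappa}$, which is smaller than any power of $n$. So (3.2) gives

$$E\zeta^2\le C\Xi\,n^{-2}H^{-d}T^{4a}\sigma(s,T),\qquad\sigma(s,T)=\begin{cases}T^{-2a},&a<1/2,\\T^{-1}\log n,&a=1/2,\\T^{-1}s^{1-2a},&a>1/2.\end{cases}\tag{3.5}$$

For $a=0$ this follows directly from $\phi^2\le Ce^{2s\Sigma}$.

**LEMMA 2.** *Let $D(H,s)=\beta_H(s)-\beta_{H/2}(s)$. Then*

$$|\hat D(H,s,T)-D(H,s)|\le C\Xi\,T^{-2}\{\zeta+(TH)^{2K}\}.$$

*Proof.* Put $\alpha=A_H/A_{H/2}\ge c/\Xi$ and $R(u)=\alpha\psi_H(T\sqrt u)/\psi_{H/2}(T\sqrt u)$. The function $R$ is analytic and bounded by $4\alpha$ on the disc of radius $(2TH)^{-2}\ge4$. It satisfies

$$R(0)=\alpha,\qquad R'(0)=-\alpha T^2D(H,s),\qquad\sup_{[0,1]}|R^{(K)}|\le C\alpha(TH)^{2K}.$$

Let $P^*$ solve (2.1) with $\Phi$ in place of $\hat\Phi$. By (3.4) and Lemma 1, the matrix of this system has smallest eigenvalue at least $cT^{-2a}$.

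By (3.4), $R-P^*$ is orthogonal to all polynomials of degree less than $K$, for a weight that is positive almost everywhere on $[0,1]$. It therefore has at least $K$ zeros there. By Rolle's theorem, $R-P^*$ and its derivatives of order less than $K$ are bounded on $[0,1]$ by $\sup|R^{(K)}|$. In particular, the coefficients of $P^*$ are $O(\alpha)$.

Put $\varepsilon=\Xi\{\zeta+(TH)^{2K}\}$. If $\varepsilon$ is below a small constant, then (2.1) is nonsingular, and its solution differs from $P^*$ by at most $C(1+\alpha)\zeta$ in each coefficient. Hence

$$|p_0/\alpha-1|+|p_1/\alpha+T^2D(H,s)|\le C\varepsilon.$$

This gives the claim because $T^2|D|\le1$. For larger $\varepsilon$ the claim follows from $|\hat D-D|\le4H^2\le T^{-2}$. ∎

It remains to pass from $s>0$ to $s=0$ and sum over $j$. The derivative $\beta_H^{(K)}(s)$ is the joint cumulant of $\Delta^2/2$ and $K$ copies of $\Sigma$ under the law tilted by $e^{s\Sigma}$. Since $\Sigma\ge0$, for $0\le s\le1/b$ we have

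$$|\beta_H^{(K)}(s)|\le CH^2E_H(\Sigma^Ke^{\Sigma/b})\le C\Xi H^2b^K.$$

The usual bound for a $K$th difference then gives

$$\Big|D(H_j,0)-\sum_{k=1}^K(-1)^{k-1}\binom KkD(H_j,ks_j)\Big|\le C\Xi H_j^2\lambda_j^K=C\Xi h^22^{-j/5}.\tag{3.6}$$

Since $T_jH_j\le\lambda_j$, we also have $T_j^{-2}(T_jH_j)^{2K}\le h^22^{-j/5}$.

For the stochastic term, note that $T^{4a-4}\sigma(s,T)$ is homogeneous of degree $2a-4$ in $(s,T)$. Insert the tuning parameters and use (2.3), which holds here up to constants. For $a\ne1/2$ this gives

$$n^{-2}H_j^{-d}T_j^{4a-4}\sigma(ks_j,T_j)\le C\lambda_j^{-4}2^{(4-d)j}\frac{h^4}{n^2h^d\mathcal J}\le Ch^42^{-j/5},\tag{3.7}$$

where the last step uses $d\ge5$. For $a=1/2$ there is an extra factor $\log n$.

Finally, $\beta_{H_J}(0)=\beta_h(0)+\sum_{j=1}^JD(H_j,0)$ and $\beta_h(0)\le2h^2$. By Lemma 2, (3.5)–(3.7) and Minkowski's inequality, the double sum in (2.2) estimates $\beta_{H_J}(0)$ with conditional mean squared error at most $C\Xi^3h^4$, multiplied by $\log n$ if $a=1/2$. The right side of (3.3) at $H_J$ is $O(1/n)$. Taking expectations over $\Omega$ completes the proof. ∎

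## 4. PROOF OF THEOREM 2

Take a Poisson process on $\mathbb R^d$ with intensity $h^{-d}$. Give its points $z$ independent marks $u_z$, uniform on $[0,h]$, and define

$$\xi(x)=\max_z\min\{u_z,\,(2h-|x-z|/2)_+\}.$$

This field is $1/2$-Lipschitz, and $\xi(x)$ depends only on the points within $4h$ of $x$. If $\nu_0$ is the volume of the unit ball, then

$$P\{\xi(x)\le vh\}=\exp\{-\nu_0(1-v)(4-2v)^d\}\quad(0\le v\le1).$$

So $\xi(x)$ has the same law $\mu$ at every $x$. This law consists of an atom of fixed mass at zero and a density of exact order $1/h$ on $(0,h)$. Let $\xi_0$ have the law of $\{\xi(x)-E\xi(x)\}/h$.

We compare two hypotheses. In the first, $m=\xi-E\xi$ and the error law is $G$. In the second, $m=0$ and the error law is $G_h$. Up to a common constant the responses are

$$\xi(X_i)+\epsilon_i\qquad\text{and}\qquad\xi_i'+\epsilon_i,\tag{4.1}$$

where the $\xi_i'$ are i.i.d. with law $\mu$. The two variances differ by $h^2\operatorname{Var}\xi_0$. By Le Cam's argument, it suffices to bound the total variation distance between the two data laws by $1/2$.

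In the next two lemmas, $\boldsymbol\xi=(\xi_1,\dots,\xi_k)$ is any random vector with all marginals $\mu$. The vector $\boldsymbol\xi'$ is independent of it and has law $\mu^{\otimes k}$. For $0\le l\le k$ put $\boldsymbol\xi^{(l)}=(\xi_1,\dots,\xi_l,\xi_{l+1}',\dots,\xi_k')$.

**LEMMA 3.** *Let $Z=(Z_1,\dots,Z_k)$ have independent coordinates and be independent of $\boldsymbol\xi$ and $\boldsymbol\xi'$. Put $\omega_i=\sup_{|u|\le h}\mathcal H^2(Z_i,Z_i+u)$. Then*

$$\mathcal H^2(Z+\boldsymbol\xi,Z+\boldsymbol\xi')\le2k\sum_{i<j}\omega_i\omega_j.$$

*Proof.* We compare $\boldsymbol\xi^{(j)}$ with $\boldsymbol\xi^{(j-1)}$. Coordinates after the $j$th can be dropped. Given $\boldsymbol\xi$, let $p$ be the density of $(Z_i+\xi_i)_{i<j}$ and $q$ that of $Z_j+\xi_j$. We may assume that densities exist, because it is enough to prove the bound after discretizing both variables by arbitrary finite partitions.

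Let $(\bar p,\bar q)$ be an independent copy of $(p,q)$. The two densities to be compared are $E(pq)$ and $Ep\,Eq$. Their difference is $E\{(p-\bar p)(q-\bar q)\}/2$. By the Cauchy–Schwarz inequality, its square is at most

$$2\,E\{(\sqrt p-\sqrt{\bar p})^2(\sqrt q-\sqrt{\bar q})^2\}\,\{E(pq)+Ep\,Eq\}.$$

Divide by the last factor and integrate. The squared Hellinger distance of this step is then at most $2\omega_j\sum_{i<j}\omega_i$. The triangle inequality finishes the proof. ∎

Join two design points if their distance is at most $8h$, and call the connected components *clusters*. Given the design, different clusters are independent under both hypotheses. Counting spanning trees shows that

$$E\,\#\{\text{connected sets of }k\text{ design points}\}\le n(Cnh^d)^{k-1}\quad(k\ge2).\tag{4.2}$$

A cluster of one point has the same law under both hypotheses. By Lemma 3, the squared Hellinger distance between the data laws is at most

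$$\sum_{k\ge2}n(Cnh^d)^{k-1}k^3\omega_G(h)^2\le Cn^2h^d\omega_G(h)^2,$$

provided $c_1$ is small. The constants depend only on $d$, and total variation distance is at most $\mathcal H$. This proves Theorem 2. ∎

For Theorem 3 we need a companion to Lemma 3 that allows dependent coordinates.

**LEMMA 4.** *Let $k\le10$, and extend $\boldsymbol\xi$ and $\boldsymbol\xi'$ by zeros to $\mathbb R^N$. Let $Z$ be independent of them, with density $q=q_1+q_2$, where $q_1,q_2\ge0$ and $q_1\in C^2$. If*

$$h^2\sum_{i<j\le k}|\partial_i\partial_jq_1|+q_2\le qF,$$

*then $\mathcal H^2(Z+\boldsymbol\xi,Z+\boldsymbol\xi')\le C\,EF(Z)^2$.*

*Proof.* Let $p_l$ be the density of $Z+\boldsymbol\xi^{(l)}$, and let $\nu$ be the sum of the laws of the $\boldsymbol\xi^{(l)}$. Write $e_i$ for the unit vectors and $x_{<i}=\sum_{j<i}x_je_j$. Telescoping twice gives

$$\begin{aligned}q_1(y-x)={}&q_1(y)+\sum_j\{q_1(y-x_je_j)-q_1(y)\}\\&+\sum_{i<j}\int_0^{x_i}\!\!\int_0^{x_j}\partial_i\partial_jq_1(y-x_{<i}-ue_i-ve_j)\,dv\,du.\end{aligned}$$

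Put $x=\boldsymbol\xi^{(l)}$ and take expectations. The first line on the right does not depend on $l$.

The unit mass at zero is at most $C\mu$, and Lebesgue measure on $[0,h]$ is at most $Ch\mu$. So the $(i,j)$ term of the second line is an integral against a measure bounded by $Ch^2$ times the law of $\boldsymbol\xi^{(\min(l,i-1))}$. It follows that

$$\max_lp_l-\min_lp_l\le C\,(qF)*\nu.$$

Since $q*\nu\le(k+1)\max_lp_l$, the Cauchy–Schwarz inequality gives

$$(\sqrt{p_k}-\sqrt{p_0})^2\le\frac{(\max_lp_l-\min_lp_l)^2}{\max_lp_l}\le C\,(qF^2)*\nu.$$

Integration completes the proof. ∎

## 5. PROOF OF THEOREM 3

Let $\eta$ have the gamma density $g(y)=y^{a-1}e^{-y}/\Gamma(a)$ if $a>0$, and the Bernoulli law with mean $1/3$ if $a=0$. Let $G$ be its centered law.

Both $G$ and $G_h$ satisfy our conditions for large $\kappa$, uniformly in $h\le1$. For $a=0$ this follows from the atom of $\mu$. For $a>0$ and $0<y\le1$, that atom contributes a fixed multiple of $g(y)$ to the density $g*\mu$. The rest of $\mu$ contributes at most $Cy^a/h$ for $y\le2h$ and at most $Cy^{a-1}$ for $y>2h$.

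To obtain the term $n^{-1}$, choose a bounded $\varphi$ with $E\varphi(\eta)=0$ and $E\{\varphi(\eta)(\eta-E\eta)^2\}\ne0$. Reweight the law of $\eta$ by $1+cn^{-1/2}\varphi$, and let a constant $m$ absorb the mean. The variance changes by order $n^{-1/2}$, while the two data laws remain within total variation distance $1/2$.

For $0<a<2$ we have

$$\omega_G(h)\le Ch^a+h^2\int_h^\infty\{(\sqrt g)'\}^2\le Ch^a.$$

The same calculation gives $Ch^2\log(1/h)$ for $a=2$ and $Ch^2$ for $a>2$. For $a=0$ use $\omega_G\le2$. Theorem 2 with $h=c_0n^{-\rho(a)/2}$ and a small constant $c_0$ therefore covers $a\le1/2$ and $a>2$. It covers $a=2$ after $h$ is multiplied by $(\log n)^{-1/4}$.

Now let $1/2<a<2$, and first suppose that $a\ne5/4$. Put

$$b=n^{-1/(d+a)},\quad h=c_0n^{-\rho(a)/2},\quad\delta=h/b,\quad\gamma=\min(4a-1,4).$$

The constants $C$ below do not depend on $c_0\le1$. Since $\delta=c_0b^{d/(d+\gamma)}$ and $\gamma<d$,

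$$n^2h^db^{2a}\delta^\gamma=c_0^{d+\gamma},\qquad n^3h^{2d}b^{3a}=(\delta^2/b)^d\to0.\tag{5.1}$$

*The two hypotheses.* We add to both hypotheses in (4.1) an independent field $B$, which hides the common location of a close pair. Fix a Lipschitz function $0\le\Psi\le1$ that equals one on $[-1,1]^d$ and vanishes outside $[-2,2]^d$. With $b_l=2^{-l}b$, set

$$B(x)=c'\sum_{l\ge1}l^{-2}b_l\sum_{z\in\mathbb Z^d}\vartheta_{l,z}\Psi(x/b_l-z),$$

where the $\vartheta_{l,z}$ are i.i.d. with density proportional to $(1-u^2)_+^4$. For a small constant $c'$ the field $B$ is $1/2$-Lipschitz. Both hypotheses thus lie in $\mathcal P_a$, and we must compare

$$B(X_i)+\xi(X_i)+\eta_i\qquad\text{with}\qquad B(X_i)+\xi_i'+\eta_i.$$

We shall reveal several auxiliary variables. This can only increase the distance between the laws.

*Low and high points.* Independently label observation $i$ as *low* with probability $\{1+(\eta_i/b)^4\}^{-1}$, and as *high* otherwise. Reveal the labels. They are independent of the design, and a low label has probability of order $b^a$.

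Given a low or a high label, $\eta_i/b$ has on $(0,\infty)$ the density

$$g_0(u)=\frac{k_0u^{a-1}e^{-bu}}{1+u^4}\qquad\text{or}\qquad g_1(u)=\frac{k_1b^au^{a+3}e^{-bu}}{1+u^4},$$

respectively, where $k_0,k_1\asymp1$. The score $\ell=(\log g_1)'$ satisfies $|\ell(u)|\le C/u+b$ and $|\ell'(u)|\le C/u^2$. As $a<2$, under $g_1$ we have

$$E\ell=0,\qquad E\ell^2+E\ell^4+E(\ell')^2\le Cb^a.\tag{5.2}$$

In particular, a high point has modulus $\omega_i\le C\delta^2b^a$ in Lemma 3.

Put $C_1=2000\sqrt d$. With probability tending to one, every cluster has at most ten points and no ball of radius $C_1h$ contains three low points. The first statement follows from (4.2) and $nh^d\le n^{-1/9}$, and the second from (5.1). We work on this event, so every cluster has diameter at most $72h$.

Consider a cluster that has at least two points, one or more of them low. Call its first low point the *anchor*. Let $\varrho$ be the smaller of $b$ and the distance from the anchor to the low points outside the cluster. Call the cluster *isolated* if $\varrho\ge C_1h$. Every cluster has at most two low points, and those with two are isolated.

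*Clusters that are not isolated.* We replace $\xi(X_i)$ by $\xi_i'$ in two stages, beginning with these clusters. For this stage, reveal $B$ and apply Lemma 3. Single points contribute nothing.

A larger cluster of high points contributes at most $C\delta^4b^{2a}$, and the expected number of these is $O(n^2h^d)$. A larger cluster with one low point contributes at most $C\delta^2b^a$. Since it is not isolated, a second low point lies within $C_1h$, so the expected number of these is $O(n^3h^{2d}b^{2a})$. By (5.1), the expected squared Hellinger distance of this stage is at most $Cc_0^{d+\gamma}+o(1)$.

*Isolated clusters.* For each isolated cluster, let $l$ be the least integer with $6\sqrt d\,b_l\le\varrho$. Let $z$ be the lattice point nearest to the anchor divided by $b_l$. The function $\Psi(x/b_l-z)$ equals one on the cluster, because $b_l/2>\varrho/(24\sqrt d)\ge72h$.

Its support lies in the open ball of radius $\varrho/2$ about the anchor. The supports chosen for different clusters are therefore disjoint, and each contains no low point outside its own cluster. Call the design points in such a support a *block*.

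Reveal all coefficients of $B$ except the chosen ones. Also reveal $\xi_i'$ for all points outside isolated clusters. The blocks are now independent, and the remaining observations carry no information.

In one block, subtract the known terms and divide the responses by $b$. We must then compare $Z+\boldsymbol\xi/b$ with $Z+\boldsymbol\xi'/b$, where the perturbations act on the cluster and

$$Z_j=\theta\Psi_j+\eta_j/b,\qquad\theta=c'l^{-2}2^{-l}\vartheta_{l,z},\qquad\Psi_j=\Psi(X_j/b_l-z).$$

Lemma 4 applies with $\delta$ in place of $h$.

Let $W$ collect the high coordinates of $Z$, and let $\pi$ be the density of $\theta$. The density of $(\theta,W)$ is

$$\Lambda(\theta,w)=\pi(\theta)\prod_jg_1(w_j-\theta\Psi_j).$$

It has bounded continuous derivatives up to order two, and they vanish where $\Lambda$ does. Write $\ell_j=\ell(\eta_j/b)$ and $\ell_j'=\ell'(\eta_j/b)$. The score $S=\partial_\theta\Lambda/\Lambda=\pi'/\pi-\sum_j\Psi_j\ell_j$ is a sum of independent centered terms. If the block has $N$ points and $A=4^ll^4+Nb^a$, then (5.2) gives

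$$ES^2\le CA,\qquad ES^4\le CA^2,\qquad E(S\ell_j)^2\le CAb^a.\tag{5.3}$$

For distinct high points $i,j$ of the cluster,

$$\partial_\theta\partial_j\Lambda/\Lambda=S\ell_j-\ell_j',\qquad\partial_i\partial_j\Lambda/\Lambda=\ell_i\ell_j.\tag{5.4}$$

We claim that the squared Hellinger distance in the block is at most

$$CA\delta^4b^a\ \text{ with one low point},\qquad CA^2\delta^\gamma\ \text{ with two low points}.\tag{5.5}$$

With one low point, $Z$ has density $q(y_1,w)=\int\Lambda(y_1-u,w)g_0(u)\,du$. Each mixed derivative of $q$ in two cluster coordinates, divided by $q$, is the conditional expectation given $Z$ of one of the variables in (5.4). Lemma 4 with $q_2=0$, together with (5.2) and (5.3), proves the first bound.

*Two low points.* Number them 1 and 2. Write $u_i=\eta_i/b$ and

$$M=u_1+u_2,\qquad Q=1+1/\max(M,\delta).$$

Fix a smooth $0\le\chi\le1$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. Split the density of $Z$ as $q_1+q_2$ by inserting the weights $\chi(M/\delta)$ and $1-\chi(M/\delta)$. Then

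$$q_2/q\le P(M\le2\delta\mid Z)\le4\delta^2E(Q^2\mid Z).$$

Split $q_1$ further by the weights $\chi(3u_2/M)$ and $1-\chi(3u_2/M)$. The first piece is

$$\int_0^\infty\Lambda(y_1-u,w)\,g_*(u,u+y_2-y_1)\,du,\qquad g_*(u_1,u_2)=g_0(u_1)g_0(u_2)\chi(M/\delta)\chi(3u_2/M).$$

On the support of $g_*$ we have $u_2\ge M/3\ge\delta/3$. So $g_*$ is smooth in its second argument, with $|\partial_2^kg_*|\le Cg_0(u_1)g_0(u_2)Q^k$ for $k\le2$. Derivatives of the integral fall only on $\Lambda$ and on that argument. The second piece is treated in the same way with the indices exchanged.

By (5.4), Lemma 4 therefore applies with

$$F=C\delta^2E\Big\{Q^2+S^2+\sum_j(\ell_j^2+|\ell_j'|)\,\Big|\,Z\Big\},$$

where the sum is over the high points of the cluster. In view of (5.2) and (5.3), it remains to show that

$$E\big[\{E(Q^2\mid Z)\}^2\big]\le CA^2\delta^{\gamma-4}.\tag{5.6}$$

Let $R$ be the largest $r\le1$ such that $\Lambda(\cdot,W)$ stays within a factor two of $\Lambda(\theta,W)$ on $[\theta-r,\theta+r]$. If $R<1$, then

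$$\Lambda(\theta,W)^{1/4}\le C\int_{\theta-R}^{\theta+R}|\partial_x\Lambda^{1/4}(x,W)|\,dx.$$

The Hardy–Littlewood maximal operator is bounded on $L^4(\mathbb R)$. Applying this for each value of $W$ gives

$$ER^{-4}\le1+C\iint|\partial_\theta\Lambda^{1/4}|^4\,d\theta\,dw\le1+C\,ES^4\le CA^2.\tag{5.7}$$

Put $y=\min(Z_1,Z_2)$ and $v=|Z_1-Z_2|$. Given $Z$, the smaller of $u_1$ and $u_2$ has density proportional to $\Lambda(y-u,W)g_0(u)g_0(u+v)$.

Suppose that $M\le s\le R/2$. Then $v\le s$, and $\Lambda(y-u,W)\asymp\Lambda(\theta,W)$ for $0\le u\le R$. The integral of $g_0(u)g_0(u+v)$ over $[0,s]$ is at most $Cs^{2a-1}$, because $a>1/2$. Its integral over $[R/2,R]$ is at least $cR^{2a-1}$. Hence on $\{M\le s\}$,

$$P(M\le s\mid Z)\le C(s/R)^{2a-1}.$$

This bound is trivially true if $s>R/2$.

Now $R$ is independent of $M$, and $P(M\le s)\le Cs^{2a}$. Using (5.7) and $2a-1<4$, we obtain

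$$E\{P(M\le s\mid Z)^2\}=E\{I(M\le s)P(M\le s\mid Z)\}\le CA^2s^{4a-1}.$$

Moreover $Q^2\le C+C\sum_ss^{-2}I(M\le s)$, where $s$ runs over the numbers $2^k\delta\le1$ with $k\ge0$. By Minkowski's inequality,

$$\|E(Q^2\mid Z)\|_2\le C+CA\sum_ss^{2a-5/2}\le CA\max(1,\delta^{2a-5/2}).\tag{5.8}$$

This is (5.6), so (5.5) is proved.

*Summation.* Index an isolated cluster by its anchor $i$ and a second point $j$, chosen low if possible. Then $|X_i-X_j|\le72h$. Also, $\varrho$ is the smaller of $b$ and the distance from $X_i$ to the low points other than $i$ and $j$. Use this description to define $\varrho$ and $l$ for every pair $(i,j)$, and bound $N$ by the number of design points within $b$ of $X_i$.

Condition on the positions and labels of $i$ and $j$. Since $nb^{d+a}=1$,

$$P(\varrho\le ub)\le Cu^d\quad(0<u<1),\qquad E(Nb^a)^2\le C.$$

Thus $P(l\ge k)\le C2^{-kd}$. As $d\ge5$, it follows that $E(16^ll^8)\le C$, and so $EA^2\le C$.

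The expected number of pairs within $72h$ is $O(n^2h^db^a)$ if $i$ is required to be low, and $O(n^2h^db^{2a})$ if both are. By (5.5) and (5.1), the expected squared Hellinger distance of the second stage is at most

$$Cn^2h^db^{2a}(\delta^4+\delta^\gamma)\le Cc_0^{d+\gamma}.$$

Combining the two stages, the total variation distance between the hypotheses is at most $Cc_0^{(d+\gamma)/2}+o(1)$. This is below $1/2$ for small $c_0$. The two variances differ by $h^2\operatorname{Var}\xi_0$, which proves the theorem for $a\ne5/4$.

If $a=5/4$, the sum in (5.8) is $O(\log n)$, and the second bound in (5.5) acquires a factor $\log^2n$. Multiplying $h$ by $(\log n)^{-1/4}$ offsets this factor, since $d+4\ge9$. The rest of the argument is unchanged. ∎
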